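# A Characterization of Best-Reply Matching by Convergence of Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study uncoupled adjustment in continuous time in finite games. Players may use different rules, with any finite number of memory variables. We assume that the rules are smooth, have fading memory, ignore labels, treat additively separable decisions separately, and choose a strictly dominant action when the stakes are high. No solution concept is imposed. We show that if such rules make play converge in every two-player game, then each player's long-run response is a mixture of best replies and logit replies to a single observation of the opponent. If strictly dominated strategies are never used in the long run, this response is exactly the best-reply matching of Kosfeld *et al.* (2002). With three or more players, no profile of such rules converges in all games: there is always a game in which play fails to converge from almost every initial state. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

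## 1 Introduction

In this paper, we ask which behavior is compatible with an adjustment process that settles down in every game. The question comes from Kosfeld *et al.* (2002). Their players reinforce the best replies to the most recent play of their opponents. In the continuous-time limit, the steady states are the best-reply matching equilibria of Droste *et al.* (2003). In such an equilibrium, each strategy is played with the probability that it is a best reply to the opponents' realized profile, and ties are split equally.

An appendix to that paper, due to Josef Hofbauer, shows that the limit dynamics converge in all two-player games. The price seems high, since the players disregard the size of payoffs and do not maximize against mixed strategies. It was left open whether this price has to be paid, and whether convergence survives with more players.

We answer both questions for a class of smooth uncoupled processes. Each player has a rule of his own, which may keep track of any finite number of variables. We make three assumptions. First, memory fades: against stationary opponents the player's state approaches a unique, exponentially stable rest point. The mixed strategy he then plays is called his response. Second, behavior is separable: it does not depend on labels, and a decision is not affected by adding an unrelated one. Third, a strictly dominant action in a two-action problem is chosen with high probability when the stakes are high.

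The first main result (Theorem 11) is a converse to Hofbauer's. If two such rules converge in all two-player games, then each player responds as if he drew one pure strategy of his opponent and played a best reply or a logit reply to it. If the responses avoid strictly dominated strategies, they coincide with best-reply matching (Corollary 12). Thus, within this class, convergence forces all three features of that concept: its ordinal character, probability matching, and the equal splitting of ties. The second main result (Theorem 13) is that, with three or more players, no rules in the class converge in all games. We also give an explicit three-player game in which the dynamics of Kosfeld *et al.* do not lead to best-reply matching.

The proof has three parts. We first show that every response in the class is a reply to a randomly weighted sample. Next, any nonlinearity of a response can be amplified by a chain of separate decisions, and a third player supplies a nonlinearity even when all responses are linear. Finally, a long chain closed into a ring with negative feedback is unstable, whatever use the players make of their memory.

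Earlier negative results fix either the dynamics or the solution concept. Shapley (1964) and Jordan (1993) give games in which particular processes cycle. Hart and Mas-Colell (2003) show that uncoupled dynamics without auxiliary variables cannot guarantee stable convergence to Nash equilibrium. Milionis *et al.* (2023) find a topological obstacle to Nash convergence in degenerate games. Auxiliary variables can stabilize Nash equilibria (Shamma and Arslan, 2005), and the limits of this possibility are studied by Toonsi and Shamma (2023, 2025) and Abdelraouf *et al.* (2026). These results do not exclude a process that always converges to something other than Nash equilibrium. We allow any limit, at the cost of the three assumptions above.

Our separability assumption is a dynamic version of the independence of irrelevant decisions of Sandomirskiy *et al.* (2026). They combine it with monotonicity and continuity in payoffs to characterize random coefficients logit, and Section 4 builds on their use of de Finetti's theorem. We have to do without continuity in payoffs, which best-reply matching violates. We also have to determine how choice varies with the opponents' mixed strategies.

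Best replies to samples are studied by Sandholm (2001), Osborne and Rubinstein (2003), and Oyama *et al.* (2015). Osawa (2026) studies logit replies to samples and proves global convergence in single-population games when the sample size is one. The sufficiency part of Theorem 11 is essentially known from his result and Hofbauer's. Our contribution is necessity, and the impossibility for more players.

Section 2 sets up the model, and Section 3 gives examples. Section 4 describes behavior against stationary opponents. Section 5 develops a criterion for instability, which Section 6 uses to prove the main results. Section 7 concludes. An appendix contains a lemma on holomorphic functions.

## 2 Model

A game $G=\langle N,(S_i)_{i\in N},(u_i)_{i\in N}\rangle$ has players $N=\{1,\dots,n\}$, finite strategy sets $S_i$, and real payoff functions $u_i$. For a finite set $A$, let $\Delta(A)$ be the set of probability distributions on $A$. The image of a distribution $p$ under a map $\psi$ is written $\psi p$. A mixed-strategy profile $\sigma$ induces the product distribution $\sigma_{-i}\in\Delta(S_{-i})$.

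A *problem* $D=(A,\Omega,u)$ consists of nonempty finite sets of actions and states, and a payoff function $u:A\times\Omega\to\mathbb R$. In the game $G$, player $i$ faces the problem $(S_i,S_{-i},u_i)$.

An *adjustment rule* assigns to every problem $D$ a system
$$\dot x=F_D(x,p(t)),\qquad \sigma(t)=h_D(x(t)), \tag{1}$$
with input $p(t)\in\Delta(\Omega)$ and output $\sigma(t)\in\Delta(A)$. The memory $x$ lies in a compact set $X_D$ with nonempty interior in a Euclidean space, whose dimension may depend on $D$. The set $X_D$ is forward invariant under all continuous inputs. The maps $F_D$ and $h_D$ are $C^1$ on neighborhoods of their domains, with $h_D$ taking values in the affine hull of $\Delta(A)$.

A problem $D'=(A',\Omega',u')$ is a *component* of $D$ if there are a bijection $(\varphi,\chi):A\to A'\times A''$, a map $\psi:\Omega\to\Omega'$, and a function $v$ such that
$$u(a,\omega)=u'(\varphi(a),\psi(\omega))+v(\chi(a),\omega). \tag{2}$$

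**Definition 1** An adjustment rule is *admissible* if it satisfies the following conditions.

**(A1) Fading memory.** For every $D$ and every constant input $p$, all solutions of (1) in $X_D$ converge to the same point $x_D(p)$. All eigenvalues of $\partial_xF_D(x_D(p),p)$ have negative real part. We call $\rho_D(p):=h_D(x_D(p))$ the *response* of the rule.

**(A2) Separability.** Suppose that (2) holds. Run $D$ from $x_D(p(0))$ with a continuous input $p(t)$, and run $D'$ from $x_{D'}(\psi p(0))$ with input $\psi p(t)$. Then the outputs satisfy $\varphi\sigma(t)=\sigma'(t)$ for all $t\ge0$.

**(A3) Responsiveness.** If $A=\{0,1\}$ and $u(1,\omega)>u(0,\omega)$ for all $\omega$, then $\rho_{(A,\Omega,\gamma u)}(p)(1)\to1$ as $\gamma\to\infty$, for every $p$.

Given a rule for each player, the *adjustment process* in $G$ is obtained by giving player $i$ the input $\sigma_{-i}(t)$. It is uncoupled, because a player's system depends on his own payoffs only. *Play converges* if the profile $\sigma(t)$ has a limit.

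A steady state of the process is *linearly unstable* if the Jacobian there has an eigenvalue with positive real part. We say that the process *fails* in $G$ if every steady state is linearly unstable and the initial states from which play converges form a Lebesgue null set.

For $z\in\mathbb R^A$ and $0<\beta<\infty$, let $\Lambda_\beta(z)\in\Delta(A)$ be the logit distribution, with weights proportional to $e^{\beta z_a}$. Let $\Lambda_\infty(z)$ be uniform on the maximizers of $z$.

**Definition 2** A response is a *matching response* if there is a random variable $\beta$ with values in $(0,\infty]$ such that, for all $D$ and $p$,
$$\rho_D(p)=\sum_{\omega\in\Omega}p(\omega)\,E\big[\Lambda_\beta(u(\cdot,\omega))\big]. \tag{3}$$
The case $\beta\equiv\infty$ is *best-reply matching*. A profile in which every player's strategy is this response to the others is a *best-reply matching equilibrium*.

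## 3 Examples and Interpretation

### 3.1. Admissible Rules

The simplest rules take the mixed strategy itself as the memory and move it toward a target:
$$\dot\sigma=\theta\big(\rho_D(p)-\sigma\big),\qquad\theta>0. \tag{4}$$
With best-reply matching as the target, this is the continuous-time process of Kosfeld *et al.* (2002). More generally, (4) is admissible when the target is the expected value of $\Lambda_\beta$ applied to the average payoffs against $k$ independent draws from $p$. Indeed, $\Lambda_\beta$ is a product distribution when payoffs are additive, and $\psi$ turns a sample from $p$ into a sample from $\psi p$. The same reasoning covers all matching responses and the logit reply to expected payoffs.

Other admissible rules keep beliefs in memory. A player may form a discounted average, $\dot b=p-b$, and play a logit reply to $b$. He may also keep a second average, $\dot c=b-c$, and play a logit reply to the extrapolated forecast $b+\alpha(b-c)$, in the spirit of Shamma and Arslan (2005).

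### 3.2. The Role of the Assumptions

When $A''$ is a singleton, (A2) says that behavior is unaffected by renaming actions, merging states with equal payoffs, adding states that never occur, or adding a payoff that depends on the state only. In particular, the opponents' profiles are treated as unstructured states. In general, (A2) says that a player's marginal behavior in one decision does not depend on an additively separate decision. The two choices may be correlated.

Neither (A2) nor (A3) can simply be dropped from our results. Uniform randomization over all actions satisfies (A1) and (A2). Uniform randomization over the actions that are not strictly dominated satisfies (A1) and (A3). Both give constant play in every game, and neither is a matching response.

Smoothness and (A1) exclude exact best-response dynamics, the replicator dynamics, and rules that never discount the past. We make no claim about these.

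## 4 Behavior against Stationary Opponents

Fix an admissible rule. Taking $t=0$ in (A2) gives
$$\varphi\rho_D(p)=\rho_{D'}(\psi p). \tag{5}$$

It is convenient to place all problems on one state space. Let $\lambda$ be Lebesgue measure on $[0,1)$. A *menu* $K=(Z_a)_{a\in A}$ is a finite family of right-continuous real step functions on $[0,1)$. Every pair $(D,p)$ yields a menu, by dividing $[0,1)$ into cells of lengths $p(\omega)$, and every menu arises in this way.

By (5), the response depends only on the joint distribution of the $Z_a$ under $\lambda$. We denote it by $\rho(K)$. It gives equal weight to $a$ and $b$ whenever $Z_a=Z_b$. The product of two menus is $K\otimes K'=(Z_a+Z'_{a'})_{(a,a')}$, and the marginals of $\rho(K\otimes K')$ are $\rho(K)$ and $\rho(K')$.

The next proposition says that the player acts on a random belief. The belief mixes the true distribution with a weighted sample from it.

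**Proposition 3** *For every admissible rule there exist, on a common probability space,*

- *a random precision $\beta\in(0,\infty]$;*
- *random weights $w_0\ge0$ and $w_1\ge w_2\ge\dots\ge0$ with sum one;*
- *independent uniform points $U_1,U_2,\dots$ in $[0,1)$, independent of $(\beta,w)$;*
- *for each menu $K=(Z_a)_{a\in A}$, a random distribution $\pi_K\in\Delta(A)$;*

*such that the following hold, with $m=w_0\lambda+\sum_{j\ge1}w_j\delta_{U_j}$ and $m(Z)=\int Z\,dm$.*

*(a) $\rho(K_1\otimes\dots\otimes K_r)=E[\pi_{K_1}\otimes\dots\otimes\pi_{K_r}]$ for all menus $K_1,\dots,K_r$.*

*(b) For each $K$, almost surely, $\pi_K=\Lambda_\beta((m(Z_a))_a)$ if $\beta<\infty$, and $\pi_K$ is supported on the maximizers of $m(Z_a)$ if $\beta=\infty$. In both cases $\pi_K(a)=\pi_K(b)$ whenever $Z_a=Z_b$.*

*(c) The joint law of $\beta$ and finitely many of the variables $\pi_K$ and $m(Z)$ depends only on the joint distribution, under $\lambda$, of the step functions involved.*

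**Proof.** Each identity below holds almost surely for a fixed choice of step functions, and only countably many are used at a time. The first two steps follow the approach of Sandomirskiy *et al.* (2026).

*Step 1: construction of $\pi_K$.* By (5) and Kolmogorov's extension theorem, there are random actions $\xi_{K,j}$, indexed by menus $K$ and $j\in\mathbb N$, such that the actions with distinct indices $(K_1,j_1),\dots,(K_r,j_r)$ have joint law $\rho(K_1\otimes\dots\otimes K_r)$. For each $K$ the sequence $(\xi_{K,j})_j$ is exchangeable. By de Finetti's theorem its empirical distribution converges almost surely, and we call the limit $\pi_K$.

Expand the expectation of a product of empirical frequencies. The terms with a repeated index form a vanishing fraction, so (a) follows.

*Step 2: cancellation.* Suppose that two actions $(a_1,\dots,a_r)$ and $(b_1,\dots,b_r)$ of $K_1\otimes\dots\otimes K_r$ have the same payoff function. Then
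$$\prod_j\pi_{K_j}(a_j)=\prod_j\pi_{K_j}(b_j). \tag{6}$$
To see this, call the two sides $Y$ and $Y'$. By (a), the numbers $E[Y^2]$, $E[YY']$ and $E[Y'^2]$ are probabilities of actions with identical payoffs in the product of this menu with itself. They are therefore equal, and $E[(Y-Y')^2]=0$.

*Step 3: log-odds.* Let $y(Z)$ be the weight that $\pi_{(0,Z)}$ gives to the action with payoff $Z$, and put
$$\ell(Z)=\log\frac{y(Z)}{1-y(Z)}\in[-\infty,\infty].$$
Two instances of (6) are
$$y(Z)y(Z')\big(1-y(Z+Z')\big)=\big(1-y(Z)\big)\big(1-y(Z')\big)y(Z+Z')$$
and
$$\pi_K(a)\big(1-y(Z_a-Z_b)\big)=\pi_K(b)\,y(Z_a-Z_b). \tag{7}$$
The first gives $\ell(Z+Z')=\ell(Z)+\ell(Z')$, unless the right-hand side is $\infty-\infty$. The second, with $K=(0,Z)$, gives $\ell(-Z)=-\ell(Z)$.

If $Z>0$ everywhere, then $E[y(kZ)]\to1$ as $k\to\infty$ by (A3). Since $\ell(kZ)=k\ell(Z)$ for $k\in\mathbb N$, it follows that $\ell(Z)>0$. Set $\beta=\ell(1)\in(0,\infty]$. Then $\ell(c)=c\beta$ for rational $c\ne0$.

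*Step 4: valuation.* Define
$$m(Z)=\sup\{c\in\mathbb Q:\ell(Z-c)>0\}.$$
By Step 3, $\min Z\le m(Z)\le\max Z$. If $\ell(Z-c)\ge0$ and $c'<c$, then $\ell(Z-c')=\ell(Z-c)+\ell(c-c')>0$. Hence, for rational $c$, the number $\ell(Z-c)$ is positive when $c<m(Z)$ and negative when $c>m(Z)$.

Adding two such inequalities of the same sign shows that $m(Z+Z')=m(Z)+m(Z')$. Additivity and the bounds give $m(cZ)=c\,m(Z)$, first for rational $c$ and then for real $c$.

If $\beta<\infty$, the identity $\ell(Z)=\ell(Z-c)+c\beta$ now gives $\ell(Z)=\beta m(Z)$. If $\beta=\infty$ and $m(Z)>0$, the same identity with $0<c<m(Z)$ gives $\ell(Z)=\infty$. Together with (6) and (7), this proves (b).

By (a), all mixed moments of the $\pi_K$ depend only on the joint distribution of the step functions. The variables $\beta$ and $m(Z)$ are measurable functions of $y(1)$ and of the $y(Z-c)$, $c\in\mathbb Q$. This proves (c).

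*Step 5: the form of $m$.* For a finite union $F$ of intervals, $E[m(1_F)]$ is nonnegative, additive in $F$, and by (c) a function of $\lambda(F)$. Since $m(1)=1$, it equals $\lambda(F)$. So for each $q$ the values $m(1_{[0,q')})$ converge almost surely to $m(1_{[0,q)})$ as rational $q'$ approach $q$ monotonically. They therefore define a random probability measure on $[0,1)$, again called $m$, with $m(Z)=\int Z\,dm$.

We now use Kallenberg's representation theorem (Kallenberg, 2005, Chapter 1). It concerns a random probability measure on $[0,1)$ whose masses on the $k$ intervals $[(j-1)/k,j/k)$ are exchangeable for every $k$. Possibly after an extension of the probability space, such a measure equals $w_0\lambda+\sum_j w_j\delta_{U_j}$, where the $U_j$ are independent, uniform, and independent of $w$. By (c), the theorem applies to $m$ conditionally on $\beta$. $\square$

We call a player a *single observer* if $w_1=1$ almost surely. His response need not be a matching response, because for $\beta=\infty$ Proposition 3 leaves open how ties are broken. They could, for instance, be broken by a second observation.

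## 5 Stability Analysis

From now on all players use admissible rules. This section reduces the construction of a game in which the process fails to a question about responses alone.

### 5.1. Linearization

Let $J=\partial_xF_D$, $B=\partial_pF_D$ and $h'=\partial_xh_D$, evaluated at $(x_D(p),p)$. The *transfer matrix*
$$T_D(p,s)=h'(s-J)^{-1}B,\qquad s\in\mathbb C,$$
maps the complexified tangent space of $\Delta(\Omega)$ to that of $\Delta(A)$.

**Lemma 4** *The response $\rho_D$ is $C^1$, with derivative $T_D(p,0)$. For some $\eta>0$, the matrix $T_D(p,\cdot)$ is holomorphic and bounded on $\{\operatorname{Re}s>-\eta\}$ and tends to zero as $|s|\to\infty$, uniformly in $p$. If (2) holds, then*
$$\varphi\,T_D(p,s)=T_{D'}(\psi p,s)\,\psi\qquad(\operatorname{Re}s>0). \tag{8}$$

**Proof.** The point $x_D(p)$ is the only zero of $F_D(\cdot,p)$ in the compact set $X_D$, so it is continuous in $p$. By the implicit function theorem it is $C^1$, with derivative $-J^{-1}B$. The uniform bounds follow from (A1) and the compactness of $\Delta(\Omega)$.

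For (8), apply (A2) to the input $p+\varepsilon(1-e^{-t})(p'-p)$, where $p'\in\Delta(\Omega)$ and $0\le\varepsilon\le1$. Differentiate at $\varepsilon=0$ and take Laplace transforms. This gives (8) on the vectors $p'-p$, which span the tangent space. $\square$

**Lemma 5** *If every steady state in $G$ is linearly unstable, then the process fails in $G$.*

**Proof.** Suppose that play converges. Then each player's input converges to some $p$, and the limit set of his memory is compact and invariant under (1) with constant input $p$. By (A1) and compactness, $x_D(p)$ attracts $X_D$ uniformly, so the limit set is $\{x_D(p)\}$. Hence the whole state converges to a steady state.

The time-one map of the process is a $C^1$ local diffeomorphism. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), a linearly unstable steady state has a neighborhood such that all forward orbits that stay in it lie in a submanifold of positive codimension. Finitely many of these neighborhoods cover the compact set of steady states. An initial state from which play converges thus lies in one of countably many preimages of null sets under local diffeomorphisms. $\square$

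### 5.2. Networks of Decisions

A *network* is a finite set of nodes. A node $\nu$ has an owner $i(\nu)\in N$, a finite action set $A_\nu$, and a set of parent nodes. The parents have distinct owners, all different from $i(\nu)$. The node also has a payoff that depends on its own action and on those of its parents. This defines a problem $D_\nu$, whose states are the action profiles of the parents.

In the game associated with a network, each player chooses an action at each of his nodes and receives the sum of their payoffs. Thus $D_\nu$ is a component of its owner's problem. Since different players randomize independently, the input of $D_\nu$ is the product of the marginal strategies at the parents of $\nu$.

A *device* is an acyclic network with an external input bit and a designated output node. The input bit can serve as a parent and is regarded as belonging to player 1. The output node belongs to player 1 and has actions $\{0,1\}$.

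Let the input equal 1 with probability $q$, and let every node play its owner's response to its parents. The probability $W(q)$ that the output equals 1 is the *characteristic* of the device. In the chain rule for $W'(q)$, replace the derivative of each response by the corresponding transfer matrix. The result is a scalar function $H(q,s)$ with $H(q,0)=W'(q)$. It inherits the holomorphy, boundedness and decay in Lemma 4, uniformly in $q$.

**Definition 6** Let $I=[\frac14,\frac34]$. A $C^1$ function $W:[0,1]\to[0,1]$ is a *switch* if there is a closed interval in the interior of $I$, its *window*, with the following properties. The function $W$ maps the window onto $I$ with positive derivative. To the left of the window $W<\frac14$, and to the right of it $W>\frac34$.

A composition of switches is a switch. Being a switch with window inside a given open interval is preserved by small $C^1$ perturbations.

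**Proposition 7** *If there are two devices whose characteristics are switches with disjoint windows, then there is a game in which the process fails.*

**Proof.** *Step 1: a chain with exponential gain.* This step is a standard argument from one-dimensional dynamics; compare the $C^1$ version of Sacksteder's theorem in Deroin *et al.* (2007).

Call the switches $W_0$ and $W_1$, and let $g_e:I\to I$ be the inverse of $W_e$ on its window. For $e_1,e_2,\dots\in\{0,1\}$, put $G_k=g_{e_k}\circ\dots\circ g_{e_1}$ and $I_k=G_k(I)$. The $2^k$ possible intervals $I_k$ are disjoint. If the $e_j$ are fair coin tosses, it follows that $\sum_k(3/2)^k|I_k|$ has finite expectation. We can therefore fix a sequence with $|I_k|=O((2/3)^k)$.

We have
$$\log G_k'(q)=\sum_{j=1}^k\log g'_{e_j}(G_{j-1}(q)).$$
The functions $\log g_e'$ are uniformly continuous, and $|I_{j-1}|\to0$. So this sum varies by $o(k)$ as $q$ ranges over $I$. At some point $G_k'$ equals $|I_k|/|I|$, and hence $\max_I G_k'\le(2/3)^ke^{o(k)}$.

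The switch $\hat W_k=W_{e_1}\circ\dots\circ W_{e_k}$ has window $I_k$, where it is the inverse of $G_k$. Thus
$$\min_{I_k}\hat W_k'\ge(3/2)^ke^{-o(k)}. \tag{9}$$

*Step 2: closing the ring.* Connect copies of the devices $e_k,\dots,e_1$ in this order, each reading the output of the previous one. Let the first device read the negation of the last output. Consider the game of this network.

By (5), at any steady state the probability $q$ that the first input equals 1 satisfies
$$q=1-\hat W_k(q).$$
To the left of $I_k$ the right-hand side exceeds $\frac34$, and to the right of $I_k$ it is below $\frac14$. So the equation has exactly one solution, which lies in $I_k$. This solution determines the marginal strategy at every node.

Let $L_k(s)$ be the product of the $k$ functions $H(\cdot,s)$, each evaluated at the resulting input of its device. By (9), $\liminf_k|L_k(0)|^{1/k}\ge\frac32$. Only two kinds of device occur. Hence there are constants $\eta,\Gamma,R$, independent of $k$, such that $|L_k|\le\Gamma^k$ on $\{\operatorname{Re}s>-\eta\}$, and $|L_k|\le2^{-k}$ on the part of this half-plane where $|s|\ge R$. By Lemma 14 in the appendix, we can fix $k$ and $s$ with
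$$\operatorname{Re}s>0,\qquad L_k(s)=-1.$$

*Step 3: $s$ is an eigenvalue at every steady state.* Fix a steady state. Let $\mathbf J,\mathbf B,\mathbf h',\mathbf T(s)$ be the block-diagonal matrices formed from those of the players. Let $Q$ be the derivative of $\sigma\mapsto(\sigma_{-i})_{i\in N}$. The Jacobian of the process is $\mathbf J+\mathbf BQ\mathbf h'$, and
$$\det(s-\mathbf J-\mathbf BQ\mathbf h')=\det(s-\mathbf J)\,\det(\mathrm{Id}-\mathbf T(s)Q). \tag{10}$$

Let $P$ send a perturbation of $\sigma$ to the perturbations of the marginals at all nodes. This linear map is onto. Let $\mathbf N$ send a perturbation of the marginals to the vector whose entry at $\nu$ is the transfer matrix of $D_\nu$ at $s$, applied to the induced perturbation of the input of $D_\nu$. By (8),
$$P\,(\mathrm{Id}-\mathbf T(s)Q)=(\mathrm{Id}-\mathbf N)\,P.$$

Perturb the first input by 1 and propagate the perturbation through the devices by means of the transfer matrices. The last output is perturbed by $L_k(s)=-1$, and negation turns this into the original perturbation 1. We have thus found a nonzero fixed vector of $\mathbf N$.

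So $\mathrm{Id}-\mathbf N$ is not onto. Since $P$ is onto, $\mathrm{Id}-\mathbf T(s)Q$ is not onto either. By (10), $s$ is an eigenvalue of the Jacobian, and Lemma 5 applies. $\square$

## 6 Convergence in All Games

### 6.1. Constructing Switches

We say that *switches are available* if, whenever $\frac14<q^-<q^+<\frac34$, some device has a characteristic that is a switch with window in $(q^-,q^+)$. By Proposition 7, the process then fails in some game.

The first construction sharpens a signal by passing it through many threshold decisions. Amplification by composition goes back to Moore and Shannon (1956), and the martingale argument resembles that of Arıkan (2009).

**Lemma 8** *If $n\ge2$ and player 1 is not a single observer, then switches are available.*

**Proof.** Let $\beta_i$ and $m_i$ be given by Proposition 3 for player $i\in\{1,2\}$. Put $M_i(q)=m_i([0,q))$. This variable is nondecreasing in $q$ and has mean $q$, also conditionally on the precision and the weights.

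*Step 1: threshold nodes.* Consider a node of player $i$ with action $a\in\{0,1\}$, one parent with action $\omega\in\{0,1\}$, and payoff $\gamma a(\omega-\tau)$, where $\gamma>0$ and $0<\tau<1$. Let $f(q)$ be the response probability of $a=1$ when $\omega=1$ has probability $q$. Put
$$g_\gamma(\beta,z)=\frac1{1+e^{-\gamma\beta z}}\quad(\beta<\infty),\qquad g_\gamma(\infty,z)=1_{\{z>0\}}.$$
Whenever $\Pr(M_i(q)=\tau)=0$, Proposition 3 gives
$$f(q)=E\big[g_\gamma(\beta_i,M_i(q)-\tau)\big]. \tag{11}$$

Call $\tau$ *regular* if this condition holds for both players and almost all $q$. By Fubini's theorem almost every $\tau$ is regular. For regular $\tau$, (11) holds for all $q$. At $q=0$ and $q=1$ the condition is satisfied. In between, the left-hand side is continuous, the right-hand side is monotone, and they agree on a dense set. In particular, $f$ is nondecreasing.

We claim that, for regular $\tau$,
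$$0<q<1\ \text{ and }\ 0<f(q)<1\quad\Longrightarrow\quad f'(q)>0. \tag{12}$$
Condition on the precision and the weights. The integrand in (11) is then a nondecreasing function of $q$ and of the independent bits $1_{\{U_j<q\}}$. There are three cases.

- The integrand is not almost surely constant. By Kolmogorov's zero-one law, switching some bit $j$ from 0 to 1 raises its mean by some $\iota>0$. Replacing $q$ by $q+\varepsilon$ then raises the conditional mean by at least $\iota\varepsilon$.
- The integrand is constant and $\beta_i<\infty$. Then $M_i(q)$ is constant, so $w_0=1$, and the conditional mean has a positive derivative.
- The integrand is constant and $\beta_i=\infty$. As $M_i(q)$ has conditional mean $q$, the constant is $1_{\{q>\tau\}}$.

By Fatou's lemma, $f'(q)=0$ forces the third case to hold almost surely. Then $f(q)\in\{0,1\}$, which proves (12).

*Step 2: random thresholds.* Let $\Phi_i(q,\tau)=\Pr(M_i(q)>\tau)$, so that $\int_0^1\Phi_i(q,\tau)\,d\tau=q$. Take independent uniform thresholds $\tau_1,\tau_2,\dots$. Let $i(k)=2$ for odd $k$ and $i(k)=1$ for even $k$. For a given $q_0$, the sequence
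$$q_k=\Phi_{i(k)}(q_{k-1},\tau_k)$$
is a bounded martingale. Let $q_\infty$ be its limit.

Put $d(q)=\int_0^1|\Phi_1(q,\tau)-q|\,d\tau$. Monotonicity of $\Phi_1$ in $q$ gives $|d(q)-d(q')|\le2|q-q'|$. If $d(q)=0$, then $M_1(q)\in\{0,1\}$ almost surely. For $0<q<1$ this would require $w_1=1$ almost surely. So $d>0$ on $(0,1)$.

For even $k$ we have $E[d(q_{k-1})]=E|q_k-q_{k-1}|\to0$. Hence $E[d(q_\infty)]=0$, and $q_\infty\in\{0,1\}$ almost surely.

Run the sequence from $q^-$ and from $q^+$ with the same thresholds. The two limits are ordered and have means $q^-$ and $q^+$. With probability $q^+-q^-$ they are therefore 0 and 1. Fix an even $r$ such that, with positive probability, the first sequence is below $\frac14$ and the second is above $\frac34$ at time $r$.

Almost surely, every $\tau_k$ is regular. As $\tau_k$ is independent of $q_{k-1}$, it is also almost surely not an atom of the law of $M_{i(k)}(q_{k-1})$, for either sequence. Fix thresholds $\tau_1,\dots,\tau_r$ with all these properties.

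*Step 3: finite stakes.* Form a chain of $r$ threshold nodes with owners $i(k)$, thresholds $\tau_k$, and common stakes $\gamma$. Its characteristic $W$ is nondecreasing.

Suppose that $q^\gamma\to q$ as $\gamma\to\infty$, that $\tau$ is regular, and that $\Pr(M_i(q)=\tau)=0$. Then $E|M_i(q^\gamma)-M_i(q)|=|q^\gamma-q|\to0$. So the value of (11) at $q^\gamma$ tends to $\Phi_i(q,\tau)$. By induction along the chain,
$$W(q^-)<\tfrac14,\qquad W(q^+)>\tfrac34$$
for large $\gamma$. Likewise, for large $\gamma$, a probability 0 at any position of the chain leads to an output below $\frac14$, and a probability 1 leads to an output above $\frac34$.

Consequently, if $W(q)\in I$, all probabilities along the chain lie in $(0,1)$. By (12), $W'(q)>0$. Thus $W$ is a switch with window in $(q^-,q^+)$. $\square$

Single observers call for a different construction. It rests on the fact that, at high stakes, they transmit what they observe almost without error.

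**Lemma 9** *Consider a single observer and a problem $D=(A,\Omega,u)$. There are distributions $\kappa(\cdot\mid\omega,p)\in\Delta(A)$, which are $C^1$ in $p\in\operatorname{int}\Delta(\Omega)$ and satisfy $\rho_D(p)=\sum_\omega p(\omega)\kappa(\cdot\mid\omega,p)$, with the following property.*

*Let $\Xi,Y,C$ be finite sets, and let $e:\Xi\to Y$ and $\psi:\Xi\to\Omega$ be maps. Consider the problem with states $\xi\in\Xi$, actions $(y,c,a)\in Y\times C\times A$, and payoff*
$$\gamma1_{\{y=e(\xi)\}}+u(a,\psi(\xi)).$$
*As $\gamma\to\infty$, its response converges in $C^1$ on $\Delta(\Xi)$. At any $\tilde p$ for which $\psi\tilde p$ is interior, the limit is the law of $(e(\xi),c,a)$. Here $\xi$ has law $\tilde p$, the action $a$ has conditional law $\kappa(\cdot\mid\psi(\xi),\psi\tilde p)$, and $c$ is uniform and independent of both.*

**Proof.** Divide $[0,1)$ into cells of lengths $\tilde p(\xi)$, and let $\xi^*$ be the cell that contains $U_1$. The problem is a product of three menus, for $y$, $c$ and $a$. Let $K$ be the last of these. By Proposition 3, the response probability of $(y,c,a)$ is
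$$|C|^{-1}E\Big[\Lambda_\beta\big(\gamma1_{\{\cdot=e(\xi^*)\}}\big)(y)\;\pi_K(a)\Big].$$
This tends to $|C|^{-1}E[1_{\{y=e(\xi^*)\}}\pi_K(a)]$.

The two integrands differ only when $\beta<\infty$, and then $\pi_K=\Lambda_\beta(u(\cdot,\psi(\xi^*)))$. Since $\beta$ and $\xi^*$ are independent, the difference of the two expectations is linear in $\tilde p$, with coefficients tending to zero. So the convergence is in $C^1$.

Let $p=\psi\tilde p$ be interior. Let $F$ be a finite union of intervals within the cells that $\psi$ maps to $\omega$. By Proposition 3(c), the number $E[m(F)\pi_K(a)]$ depends only on $a$, $\omega$, $p$ and $\lambda(F)$. It is nonnegative and additive in $F$, so it has the form $\lambda(F)\kappa(a\mid\omega,p)$. As $m(F)=1_{\{U_1\in F\}}$, this identifies the limit and gives the formula for $\rho_D$. Taking $\psi$ and $e$ to be the identity on $\Omega$ shows that $\kappa$ is $C^1$. $\square$

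In the limit, then, a node of a single observer can compute any function of its parents' actions, and in particular copy them. It can also append a random draw $c$, or a choice in $D$. The characteristic of a device built from such nodes converges in $C^1$ to the one computed from the limiting responses.

**Lemma 10** *Suppose that all players are single observers. Switches are available in each of the following cases:*

*(i) $n\ge2$, and player 1's response $\rho_D$ is not affine for some problem $D$;*

*(ii) $n\ge3$.*

**Proof.** Let $\vartheta:[0,1]\to[0,1]$ be $C^1$ with positive derivative, and fix $z\in(q^-,q^+)$. Consider
$$q\mapsto\Pr\big(\operatorname{Bin}(r,\vartheta(q))>r\vartheta(z)\big). \tag{13}$$
This function has positive derivative on $(0,1)$. By the law of large numbers, for large $r$ it is a switch with window in $(q^-,q^+)$. It therefore suffices to obtain (13), for a fixed $\vartheta$ and arbitrarily large $r$, as the limiting characteristic of a device built from the nodes of Lemma 9.

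*(i)* Since $\rho_D$ is not affine, some function $\kappa(a_0\mid\omega_0,\cdot)$ is not constant. Its gradient is nonzero at some rational interior point. We can thus choose rational interior points $p^0,p^1$ such that, with $p_q=(1-q)p^0+qp^1$, the function $q\mapsto\kappa(a_0\mid\omega_0,p_q)$ has positive derivative on $[0,1]$.

Choose a finite set $C$ and a map $\psi:\{0,1\}\times C\to\Omega$ such that $\psi(b,c)$ has law $p^b$ when $c$ is uniform. Both $p^0(\omega_0)$ and $p^1(\omega_0)$ are positive. So we can arrange that $\psi(0,c_0)=\psi(1,c_0)=\omega_0$ for some $c_0\in C$.

The device passes on a growing record, which starts with the input bit $b$. In round $j=1,\dots,r$, a node of player 2 copies the record and appends a draw $c_j\in C$. A node of player 1 then copies the record and appends a choice $a_j$ in $D$, at the state $\psi(b,c_j)$.

In the limit, this state has law $p_q$ in every round. Call round $j$ a success if $c_j=c_0$ and $a_j=a_0$. Whatever the earlier record, a success has conditional probability
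$$\vartheta(q)=|C|^{-1}\kappa(a_0\mid\omega_0,p_q).$$
The number of successes is therefore binomial. Finally, a node of player 2 reports whether this number exceeds $r\vartheta(z)$, and the output node copies the report. The limiting characteristic is (13).

*(ii)* The record again starts with the input bit. In each round, players 2 and 3 each copy the current record, and a node of player 1 copies the resulting pair. Players 2 and 3 randomize independently. In the limit, a round thus replaces the law of the record by its product with itself.

After $j$ rounds the record consists of $r=2^j$ independent bits with mean $q$. The same two final nodes as in (i) give (13), with $\vartheta(q)=q$. $\square$

### 6.2. Two Players

**Theorem 11** *Let two players use admissible rules. If at least one of their responses is not a matching response, then there is a two-player game in which every steady state is linearly unstable and play fails to converge from almost every initial state.*

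*Conversely, any two matching responses are the responses of admissible rules under which play converges in every two-player game from every initial state.*

**Proof.** Suppose that the process fails in no game. Apply Proposition 7 with Lemmas 8 and 10(i), taking each player in turn as player 1. It follows that both players are single observers and that all their responses are affine:
$$\rho_D(p)=\sum_\omega p(\omega)\rho_D(\delta_\omega).$$
The menu for $\delta_\omega$ consists of the constants $u(a,\omega)$. Its maximizers have identical payoff functions. So Proposition 3 gives $\rho_D(\delta_\omega)=E[\Lambda_\beta(u(\cdot,\omega))]$, which proves (3).

For the converse we repeat Hofbauer's argument. Let both players use (4) with $\theta=1$. By (3) the process is $\dot\sigma=(\Pi-\mathrm{Id})\sigma$, where $\Pi$ is nonnegative and its columns sum to one. Each eigenvalue of $\Pi-\mathrm{Id}$ is zero or has negative real part. Solutions in the product of simplices are bounded, so they converge. $\square$

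**Corollary 12** *Let two players use admissible rules whose responses give probability zero to strictly dominated actions. Suppose that in every two-player game play converges from a set of initial states of positive measure. Then both responses are best-reply matching, and every limit of play is a best-reply matching equilibrium.*

**Proof.** By Theorem 11 both responses have the form (3). If $\beta<\infty$ had positive probability, every action would have positive weight. Hence $\beta=\infty$ almost surely. By the proof of Lemma 5, a limit of play comes from a steady state, where each strategy is the response to the other. $\square$

Theorem 11 applies, for example, to best replies to samples of any fixed size $k\ge2$, since a two-action problem then has the response $q^k$. It also applies to a player who takes a second observation only with a very small probability, and to logit replies to expected payoffs at any fixed precision. In none of these cases can admissible averaging or forecasting restore convergence in all games.

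### 6.3. Three or More Players

**Theorem 13** *Let $n\ge3$, and let every player use an admissible rule. Then there is an $n$-player game in which every steady state is linearly unstable and play fails to converge from almost every initial state.*

**Proof.** If some player is not a single observer, call him player 1 and use Lemma 8. Otherwise use Lemma 10(ii). In both cases Proposition 7 applies. Players who own no node of the ring are given a single strategy. $\square$

For the process of Kosfeld *et al.* (2002), the game can be written down explicitly. Each of three players chooses five bits, indexed by $j$ modulo 5. Players 2 and 3 each earn 1 for every $j$ at which their bit equals bit $j$ of player 1. Player 1 earns 1 for every $j$ with $s_1^{j+1}=1-s_2^js_3^j$.

Let $x_j,y_j,z_j$ be the probabilities that bit $j$ of the respective player equals 1. After rescaling time by $\theta$, the process (4) with best-reply matching gives
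$$\dot x_{j+1}=1-y_jz_j-x_{j+1},\qquad\dot y_j=x_j-y_j,\qquad\dot z_j=x_j-z_j. \tag{14}$$
The fifth iterate of $x\mapsto1-x^2$ is decreasing on $[0,1]$. Hence (14) has a single rest point, with all coordinates equal to $(\sqrt5-1)/2$.

Every solution of $(1+s)^{10}=-(\sqrt5-1)^5$ is an eigenvalue at this point. One of them is
$$s=-1+(\sqrt5-1)^{1/2}e^{\mathrm i\pi/10},\qquad\operatorname{Re}s=-1+(\sqrt5/2)^{1/2}>0.$$
So only a null set of initial marginals converges to the rest point. Every best-reply matching equilibrium has these marginals. Thus, from almost every initial profile, play does not even converge to the set of such equilibria. Best replies to pure profiles are unique in this game, so the conclusion also holds for all nearby payoffs.

## 7 Conclusion

Best-reply matching was introduced as a model of boundedly rational behavior, and its convergence in two-player games was found afterwards. We have shown that the implication can be reversed. Among smooth, separable and responsive rules with fading memory, convergence in all two-player games requires a matching response. It requires best-reply matching itself if strictly dominated strategies are avoided. With three or more players, no rules in this class converge in all games.

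The games that we construct depend on the rules and may be large. The results therefore leave room for convergence in games of bounded size or with special payoff structure. Whether the characterization extends to rules that are not smooth, or whose memory does not fade, remains open.

## Appendix

**Lemma 14** *Let $\eta,R>0$ and $\Gamma\ge1$. For $k\in\mathbb N$, let $L_k$ be holomorphic on $\{\operatorname{Re}s>-\eta\}$, with $|L_k|\le\Gamma^k$ there and $|L_k(s)|\le2^{-k}$ when $|s|\ge R$. If $\liminf_k|L_k(0)|^{1/k}>1$, then for all large $k$ the function $1+L_k$ has a zero with positive real part.*

**Proof.** Otherwise, pass to a subsequence along which $1+L_k$ has no zero in $\mathbb H=\{\operatorname{Re}s>0\}$. On $\mathbb H$ there is then a holomorphic $k$-th root $f_k$ of $1+L_k$. Choose it to be the principal root on the connected set $\mathbb H\cap\{|s|>R\}$.

The $f_k$ are bounded by $2\Gamma$ and tend to 1 on that set. By Vitali's theorem they tend to 1 locally uniformly on $\mathbb H$. Define
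$$v_k=\tfrac1k\max\{\log|L_k|,0\}.$$
Since $|L_k|\le1+|f_k|^k$, we have $v_k\to0$ locally uniformly on $\mathbb H$. On the larger half-plane, $v_k$ is subharmonic and bounded by $\log\Gamma$.

For $0<r<\eta$, put $V(r)=\limsup_k\max_{|s|\le r}v_k(s)$. Let $4r<\eta$ and $|s|\le r$. The circle of radius $3r$ around $s$ lies in the disk of radius $4r$ around 0. At least one third of this circle lies in the compact set
$$\{\zeta:|\zeta|\le4r,\ \operatorname{Re}\zeta\ge r/2\}\subset\mathbb H.$$
The sub-mean-value inequality therefore gives $V(r)\le\frac23V(4r)$. Iterating, we find $V(r)\to0$ as $r\to0$. Hence $v_k(0)\to0$, which contradicts the assumption on $L_k(0)$. $\square$
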